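# A Spectral Law for Age-Aware Remote Monitoring with Randomly Walking UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ UAVs that monitor $n$ cells over one shared channel, where a UAV moves only after delivering an update. The UAVs are not steered: all follow the same irreducible reversible Markov chain, and the scheduler chooses only which one transmits. For single-slot, single-cell updates, we characterize the optimal weighted Age of Information (AoI) through a spectral quantity $F_r$. It is the weighted mean return time plus the sum of the reciprocal Laplacian eigenvalues, with the $r$ smallest eigenvalues left out. No schedule of $K$ UAVs has age below $F_{4K}/34$, even if all trajectories are known in advance. An explicit randomized policy that sees only current positions has age at most $23F_r$ with $2rm_*$ UAVs, where $m_*=O(\log\log n)$ for simple random walk on any connected graph. For general reversible chains, a doubly logarithmic overhead is necessary for non-anticipatory policies. If $F_r/F_{2r}$ is bounded and $K\ge2m_*+2$, the optimal age is $\Theta(F_K)$. Fixed scheduling probabilities can be worse by a factor of order $n$.

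## I. Introduction

Unmanned aerial vehicles (UAVs) can keep a map of a large region up to date where ground sensors are sparse and satellite updates are slow. When the UAVs share a channel, adding one does not add transmission opportunities. It changes only the places from which the next update can come. A designer therefore needs to know how much freshness a larger fleet buys.

Kang, Tripathi and Brinton [1] recently proposed a graph model for monitoring with sensors, UAVs and satellites. In their model, a UAV hovers until its update is delivered and only then moves to an adjacent cell. Their analysis represents mobility by long-run coverage fractions. The hovering rule has a further consequence, however. By withholding the channel, the scheduler can keep a UAV in a useful place, although it cannot send one there. This raises the following question.

> ***How fresh can $K$ unsteered UAVs keep a graph when the only control is the order in which they transmit?***

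We answer this question for reversible Markov mobility, with arbitrary graphs and cell weights. With stationary weights, the age of one continuously scheduled UAV is one plus Kemeny's constant, which is the sum of the reciprocal nonzero eigenvalues of the Laplacian. We show that a well-scheduled fleet deletes the largest terms of this sum. Up to constant factors in age, deleting $r$ terms takes at least order $r$ UAVs. Order $r\log\log n$ UAVs suffice whenever hitting times are polynomial in $n$.

### A. Related works

For static sources with single-packet updates, stationary randomized scheduling is within a factor of two of optimal [3]. The lower bounds for mobile networks in [1], [4] depend on mobility only through coverage or occupancy fractions. They therefore cannot distinguish a ring from an expander. The closest AoI result is due to Tripathi, Talak and Modiano [2], who compute the age of a single Markovian agent and bound it using the mixing time. We treat any number of agents and optimize over all schedules.

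Hitting and cover times of several walks that move simultaneously are studied in [5]–[7], without a scheduler. A controller that chooses which token moves appears in [8] for meeting times and in [9] for reaching a target once. Our controller must serve all cells repeatedly from one budget. To our knowledge, the optimal age in this setting has not been characterized.

Several of our tools come from earlier work. Lemma IV.1 is the volume-sampling estimate of Guruswami and Sinop [10], applied to the forest-root distribution studied by Avena and Gaudillière [11]. The policy uses the balance principle of reversible queueing networks [12]. The benefit of delaying updates is known from [13], and the squaring recursion in Proposition V.1 resembles the one for balanced allocations [14]. Standard facts about electrical networks can be found in [15].

### B. Summary of Contributions

Our contributions, all for reversible mobility, are as follows.

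- We derive a spectral lower bound on the weighted AoI that holds for every schedule (Sec. III).
- We design a position-based randomized policy that meets this bound up to an absolute constant, with a doubly logarithmic increase in fleet size. No increase is needed when $F_r/F_{2r}$ is bounded and $K\ge2m_*+2$ (Sec. IV).
- We show that non-anticipatory policies cannot avoid this increase in general. We also extend the bounds to multi-packet updates, and to multi-hop sensing for simple random walk on bounded-degree graphs (Sec. V).
- We evaluate the bounds on several networks and find polynomial gaps to stationary randomized scheduling (Sec. VI).

## II. System Model and Problem Formulation

We study the UAV layer of the model in [1], with Markovian trajectories as in [2].

### A. Graph-Based Network Model

The region is a graph $\mathcal G=(V,E)$ with $n\ge2$ cells. Mobility is given by an irreducible reversible transition matrix $P$ on $\mathcal G$, with self-loops allowed and stationary distribution $\pi$. The $K$ trajectories are independent realizations of this chain from arbitrary initial cells.

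Give each pair of cells the conductance $c_{xy}=\pi_xP_{xy}$. The Laplacian and its energy are
$$L=\operatorname{diag}(\pi)(I-P),\qquad \mathcal E(h)=h^\top Lh=\sum_{\{x,y\}}c_{xy}\big(h(x)-h(y)\big)^2 .$$
We use the Dirichlet principle in the following form. If $h\le a$ on a set $U$ and $h\ge a+\gamma$ on a set $U'$, where $\gamma>0$, then their effective conductance satisfies
$$\operatorname{Cap}(U,U')\le\mathcal E(h)/\gamma^2. \tag{1}$$
For a nonempty set $S$, let $R_v(S)=1/\operatorname{Cap}(\{v\},S)$ if $v\notin S$, and $R_v(S)=0$ otherwise.

### B. Communication Model

At most one UAV is scheduled in each slot. It delivers an update about its current cell and then advances one step along its trajectory. All other UAVs hover.

A policy is *non-anticipatory* if it uses only the history and its own randomness. A *clairvoyant* policy may also use the entire trajectories. A *stationary randomized* policy, as in [1], selects each UAV with a fixed probability.

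### C. Age of Information (AoI)

The age of cell $v$ satisfies $A_v(t+1)=1$ if $v$ is updated in slot $t$, and $A_v(t+1)=A_v(t)+1$ otherwise, with $A_v(1)=1$. Its long-term average is
$$\bar A_v=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[A_v(t)].$$
Let $T_v\ge0$ be the hitting time of $v$ by the chain $P$, and let $H_v=1+\mathbb E_\pi[T_v]$. Define
$$\Gamma=\max\{4,\max_v\pi_vH_v\},\qquad m_*=\lceil\log\log\Gamma\rceil .$$
All logarithms have base two. For simple random walk on a connected simple graph, hitting times are at most $2|E|(n-1)$. In that case $\Gamma\le n^2$ and $m_*\le\log\log n+2$.

### D. Policy Objectives

Given weights $\alpha_v>0$ that sum to one, the objective is
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_v\alpha_v\mathbb E[A_v(t)].$$
Let $J^*(K)$ be its infimum over non-anticipatory policies with $K$ UAVs.

Let $0=\theta_1<\theta_2\le\dots\le\theta_n$ be the eigenvalues of $\tilde L=\operatorname{diag}(\alpha)^{-1/2}L\operatorname{diag}(\alpha)^{-1/2}$. For integers $r\ge1$, define
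$$\kappa_r=\sum_{i>r}\frac1{\theta_i},\qquad b=\sum_v\frac{\alpha_v}{\pi_v},\qquad F_r=\kappa_r+b,$$
where $\kappa_r=0$ for $r\ge n$. When $\alpha=\pi$, the $\theta_i$ are the eigenvalues of $I-P$ and $\kappa_1$ is Kemeny's constant.

## III. AoI Analysis: Lower Bound

We start with one cell. If all UAVs are far from it, its next update requires one of them to approach. The scheduler controls when approaches occur, but their frequency is limited by an effective conductance. All proofs are in the Appendix.

**Lemma III.1.** *Suppose that $v$ is updated exactly when the scheduled UAV is in a nonempty set $\mathcal N$. Let $U$ be disjoint from $\mathcal N$, and let $\bar c>0$ satisfy $\bar c\ge\operatorname{Cap}(\mathcal N,U)$. Let $\omega(T)$ be the fraction of the first $T$ slots that begin with some UAV outside $U$. Then almost surely, for every schedule,*
$$\frac1T\sum_{t=1}^TA_v(t)\ge\max\left\{\frac{(1-\omega(T))^2}{2\bar c},\ \frac1{2\pi(\mathcal N)}\right\}-o(1).$$

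In the basic model, $\mathcal N=\{v\}$. To combine the cells, we measure closeness by a Green's function of $L$. Its row sums limit how many cells one UAV can be close to, wherever it hovers.

**Proposition III.1.** *For every policy with $K$ UAVs, including clairvoyant policies, and every integer $r>K$,*
$$J\ge\max\left\{\frac12\Big(1-\sqrt{K/r}\Big)^4\kappa_r,\ \frac b2\right\}.$$
*In particular, $J\ge\kappa_{4K}/32$ and $J\ge F_{4K}/34$.*

The term $b/2$ is the usual bound from update rates. The spectral term measures the cost of updates that arrive in bursts.

## IV. Randomized Scheduling Policy

We now construct a policy that tends to hold a few UAVs at selected cells, which we call *depots*.

### A. Depot Selection

Let $M_k=\min_{1\le|S|\le k}\sum_v\alpha_vR_v(S)$.

**Lemma IV.1.** *For every $r\ge1$, we have $\kappa_r\le M_r$ and $M_{2r-1}\le2\kappa_r$.*

It therefore suffices to give each cell an age comparable to its resistance to the depots. The difficulty is that a UAV leaving a depot cannot be called back, and it uses the channel for every step of its return.

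### B. Depot Policy

For an integer $m\ge1$, define a probability distribution on $\{0,\dots,m\}$ by
$$w_m(j)\propto2^{-a(m-j)},\qquad a(i)=2^i+i-1 .$$
The policy is specified by layers $(S_1,m_1),\dots,(S_I,m_I)$. Each layer consists of a nonempty depot set and a depth $m_i\ge1$. We require $K\ge1+\sum_im_i|S_i|$.

Let $Q$ be the law of the following random multiset $\eta$ of $K-1$ cells.

1. For each layer $i$ and each $s\in S_i$, independently place $N_{i,s}\sim w_{m_i}$ points at $s$.
2. Draw the remaining points independently from $\pi$.

When the multiset of UAV positions is $\xi$, the *depot policy* schedules a UAV at the occupied cell $x$ with probability
$$\frac{Q(\xi-x)\,\pi_x}{\mu(\xi)},\qquad\text{where }\ \mu(\xi)=\sum_{y\text{ occupied}}Q(\xi-y)\,\pi_y . \tag{2}$$
Here $\xi-x$ removes one copy of $x$. The policy does not use the ages. In steady state, the hovering UAVs have law $Q$, and the transmitting UAV is an independent sample from $\pi$.

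**Proposition IV.1.** *Let $\rho_v(S)=R_v(S)$ for $v\notin S$ and $\rho_v(S)=1/\pi_v$ for $v\in S$. Let $\varepsilon_0=1$ and $\varepsilon_i=\prod_{j\le i}2^{-2^{m_j}}$. Under the depot policy, every cell satisfies*
$$\sqrt{\bar A_v}\le3\sum_{i=1}^I\sqrt{\varepsilon_{i-1}\,\rho_v(S_i)}+\frac32\sqrt{\varepsilon_IH_v}. \tag{3}$$
*In particular, with one layer $(S,m)$,*
$$\bar A_v\le\tfrac{45}4\left(\rho_v(S)+2^{-2^m}H_v\right). \tag{4}$$

The last term accounts for empty depots. Each additional UAV per depot squares its coefficient.

### C. Optimal Age and Fleet Size

Combining these bounds gives our main result.

**Proposition IV.2.** *The following hold for every irreducible reversible $P$ and all weights $\alpha$.*

*(a) For all $K,r\ge1$,*
$$J^*(K)\ge\frac{F_{4K}}{34},\qquad J^*(2rm_*)\le23F_r .$$

*(b) If $F_r\le\Lambda F_{2r}$ for all $r\ge1$, and $K\ge2m_*+2$, then*
$$\frac{F_K}{34\Lambda^2}\le J^*(K)\le C_\Lambda F_K,$$
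*where $C_\Lambda$ depends only on $\Lambda$.*

*(c) Suppose that a possibly clairvoyant policy with $K$ UAVs has finite ages $\bar A_v$. Then a depot policy with $8Km_*$ UAVs, whose depot set is drawn once at random, has average age at most $765\bar A_v$ at every cell $v$.*

We have not optimized the constants. Part (c) shows that, up to these factors, current positions are as useful as knowledge of all ages and future moves. Part (a) also sizes a fleet against a satellite service of age $A$. No $K$ UAVs can match the service if $F_{4K}>34A$, while $2rm_*$ UAVs can if $23F_r\le A$.

## V. Tightness and Extensions

### A. Necessity of the Overhead

Divide $n$ equally weighted cells into $k\ge2$ equal clusters. With $\delta=n^{-2}$, let
$$P_{xy}=(1-\delta)\frac kn\,\mathbf 1\{x,y\text{ in the same cluster}\}+\frac\delta n .$$
The eigenvalues $\theta_i$ are $0$, $\delta$ and $1$, with multiplicities $1$, $k-1$ and $n-k$. Hence $F_k\le2n$. Nevertheless, $O(k)$ UAVs do not achieve age $O(n)$.

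**Proposition V.1.** *The following hold in this network.*

*(a) A depot policy with $k\lceil1+\log\log n\rceil+1$ UAVs has $J\le45n$.*

*(b) Every non-anticipatory policy with $J\le Cn$, where $C\ge1$, has*
$$K\ge k\big(\log\log n-\log\log(16C)-2\big).$$

*(c) Every stationary randomized policy has $J\ge16^{-K/k}n^2$.*

Thus the smallest fleet that reaches age $45n$ has $k(\log\log n+O(1))$ UAVs. With the fleet in part (a), fixed scheduling probabilities lose a factor $\Omega(n/\log^4n)$.

### B. Multi-Packet Updates and Sensing Radius

The model of [1] also includes unreliable multi-packet updates and multi-hop sensing.

**Proposition V.2.** *The bounds in Proposition IV.2(a) and (b) extend as follows.*

*(a) Suppose that each update holds the channel until $l$ packets are delivered, that attempts succeed independently with probability $p$, and that future channel outcomes are unknown. On delivery, the age resets to the duration of the update. Then the lower bounds hold multiplied by $l/p$, and the upper bounds hold multiplied by $2l/p$.*

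*(b) Suppose that $P$ is simple random walk on a graph of maximum degree $\Delta$, and that an update covers all cells within $d_0$ hops. Then the upper bounds are unchanged, and the lower bounds hold up to a factor depending only on $\Delta$ and $d_0$.*

## VI. Examples

We evaluate the results analytically for simple random walk with $K\ge2\log\log n+6$. In each case, $F_r$ has the order shown below with $K$ replaced by $r$. Hence $F_r/F_{2r}$ is bounded and Proposition IV.2(b) applies.

| Network | Weights | Order of $J^*(K)$ |
|---|---|---|
| Ring | uniform | $n+n^2/K$ |
| Square two-dimensional torus | uniform | $n\log(2+n/K)$ |
| Cubic torus of fixed dimension $d\ge3$ | uniform | $n$ |
| Lollipop | uniform | $n^2+n^3/K$ |
| Ring | one priority cell | $n$ |

For the first three rows, $b=n$ and $\theta_i=\Theta((i/n)^{2/d})$ for $i\ge2$, where $d$ is the dimension.

The lollipop is a clique of $n/2$ cells with an attached path of $n/2$ cells. Each edge has resistance $\Theta(n^2)$, and $b=\Theta(n^2)$. Evenly spaced depots along the path give $M_k=O(n^2+n^3/k)$. Conversely, for $k\le n/100$, a constant fraction of the path lies at distance $\Omega(n/k)$ from the clique and from any $k$ depots. This gives $M_k=\Omega(n^3/k)$, and Lemma IV.1 yields the entry.

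Under a stationary randomized policy, ignore UAVs that are never scheduled. The others have independent positions with law $\pi$ in steady state. The path has mass $O(1/n)$, so for $K\le cn$ with a small constant $c$, all of them lie in the clique at least half the time. Lemma III.1, with $U$ equal to the clique, then gives $J=\Omega(n^3)$. At $K=\lfloor cn\rfloor$, this exceeds the optimum by a factor of order $n$.

In the last row, every cell but one has weight $n^{-2}$. A depot at the remaining cell gives $M_1=O(n)$, so $F_r=\Theta(n)$. For stationary randomized policies with $K\le n/8$, take $U$ to be the cells at distance at least $n/(8K)$ from the priority cell. Lemma III.1 gives $J=\Omega(n^2/K)$. These policies need $\Omega(n)$ UAVs to reach age $O(n)$, while the depot policy needs $O(\log\log n)$.

## VII. Conclusion

When UAVs move only after transmitting, scheduling also controls where they wait. For reversible mobility, we showed that the resulting optimal age is governed by a truncated Kemeny sum, up to constants and a doubly logarithmic factor in fleet size that is necessary in general. Non-reversible mobility and joint scheduling with sensors and an intermittent satellite are not covered by our results.

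## Appendix

### A. Proof of Lemma III.1

Call a position of a trajectory a *crossing* if it lies in $\mathcal N$ and the most recent earlier position in $\mathcal N\cup U$ lies in $U$. By the ergodic theorem and time reversal, crossings almost surely have density
$$\sum_{x\in\mathcal N}\pi_x\,\mathbb P_x(\text{reach }U\text{ before returning to }\mathcal N)=\operatorname{Cap}(\mathcal N,U).$$
By time $T$, the UAVs have transmitted from initial segments of their trajectories of total length at most $T$. Under any schedule, at most $(\bar c+o(1))T$ of these transmissions are therefore made from crossings.

Cut the first $T$ slots into blocks after each update of $v$. The ages in a block of length $\ell$ sum to at least $\ell^2/2$.

Consider the blocks containing a slot that begins with all UAVs in $U$. Each of them, except possibly the last, ends with a transmission from a crossing. There are thus at most $(\bar c+o(1))T$ such blocks, and their total length is at least $(1-\omega(T))T$. Cauchy–Schwarz gives the first bound.

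The total number of blocks is at most $(\pi(\mathcal N)+o(1))T$, which gives the second bound in the same way. ∎

### B. Proof of Proposition III.1

The bound $J\ge b/2$ follows from Lemma III.1 and Fatou's lemma. For the other bound, we may assume $2\le r<n$.

The function $q\mapsto\sum_iq/(q+\theta_i)$ increases continuously from $1$ to $n$ on $(0,\infty)$. Choose $q$ so that it equals $r$. Set
$$G=(L+q\operatorname{diag}(\alpha))^{-1},\qquad D=\sum_v\alpha_vG_{vv}=\sum_i\frac1{q+\theta_i}=\frac rq .$$
Let $u=q/(q+\theta_r)<1$. The terms with $i\le r$ sum to at least $uD$, and the others sum to at least $(1-u)\kappa_r$. Hence $D\ge\kappa_r$.

The matrix $G$ is entrywise nonnegative, because its inverse is positive definite with nonpositive off-diagonal entries. Since $L\mathbf 1=0$,
$$\sum_vG_{xv}\alpha_v=1/q\qquad\text{for every }x. \tag{5}$$
Let $h_v(x)=G_{xv}/G_{vv}$. Then $h_v(v)=1$ and $\mathcal E(h_v)\le h_v^\top G^{-1}h_v=1/G_{vv}$. Put $\beta=\sqrt{K/r}$ and $U_v=\{x:h_v(x)\le\beta\}$. By (1),
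$$\operatorname{Cap}(\{v\},U_v)\le\frac1{(1-\beta)^2G_{vv}} .$$

Let $\omega_v$ be the fraction in Lemma III.1 for $U_v$, and let $X_k(t)$ be the position of UAV $k$. Then $\omega_v\le(\beta T)^{-1}\sum_{t,k}h_v(X_k(t))$, so (5) gives
$$\sum_v\alpha_vG_{vv}\,\omega_v\le\frac K{\beta q}=\beta D .$$
By Jensen's inequality,
$$\sum_v\alpha_vG_{vv}(1-\omega_v)^2\ge(1-\beta)^2D. \tag{6}$$
Lemma III.1 now bounds the weighted time-average age below by $\frac12(1-\beta)^4D-o(1)$, almost surely. Fatou's lemma gives the claim. Taking $r=4K$ yields $\kappa_{4K}+b\le32J+2J$. ∎

### C. Proof of Lemma IV.1

Let $\tilde L_{-S}$ be $\tilde L$ with the rows and columns in $S$ removed. The diagonal entries of the inverse grounded Laplacian are effective resistances, so
$$\sum_v\alpha_vR_v(S)=\operatorname{tr}\big(\tilde L_{-S}^{-1}\big).$$
If $|S|\le r$, Cauchy interlacing bounds this trace below by $\kappa_{|S|}\ge\kappa_r$.

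For the second claim, let $k=2r-1$. If $k\ge n$, take $S=V$. Otherwise, choose a $k$-set $S$ with probability proportional to $\det\tilde L_{-S}$. Let $e_j$ denote the elementary symmetric polynomials, and let $y=(1/\theta_2,\dots,1/\theta_n)$. Principal minors of order $j$ sum to $e_j(\theta)$, so Cramer's rule gives
$$\mathbb E\operatorname{tr}\big(\tilde L_{-S}^{-1}\big)=(k+1)\frac{e_{n-k-1}(\theta)}{e_{n-k}(\theta)}=2r\,\frac{e_k(y)}{e_{k-1}(y)} .$$
Every $k$-subset of $\{2,\dots,n\}$ contains at least $r$ indices above $r$. Comparing monomials gives $re_k(y)\le\kappa_re_{k-1}(y)$. The expectation is therefore at most $2\kappa_r$. ∎

### D. Proof of Proposition IV.1

**Step 1 (Steady state).** The measure $\mu$ is the law of $\eta+X$, where $\eta\sim Q$ and $X\sim\pi$ are independent. If $\xi\sim\mu$, rule (2) splits $\xi$ into such a pair. Moving $X$ by $P$ preserves the law of the pair, so $\mu$ is stationary. Since $Q$ has full support, the finite chain of multisets is irreducible.

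Fix $v$. Let $f(\xi)<\infty$ be the expected number of slots, starting from $\xi$, up to and including the next update of $v$. In stationarity, this waiting time and the age have the same law: each exceeds $j$ with the probability that $j$ consecutive slots contain no update. Hence $\bar A_v=\mathbb E_\mu[f]$.

**Step 2 (Energy identity).** Write $f_\eta(x)=f(\eta+x)$. Conditioning on the first slot gives
$$\mu(\xi)f(\xi)=\mu(\xi)+\sum_{x\text{ occupied},\,x\ne v}Q(\xi-x)\,\pi_x\,(Pf_{\xi-x})(x).$$
Multiplying by $f(\xi)$ and summing over $\xi$, we obtain $\bar A_v=\mathbb E[B(f_\eta)]$, where
$$\begin{aligned}B(g)&=\mathcal E(g)+\pi_vg(v)(Pg)(v)\\&=\sum_{\{x,y\}\not\ni v}c_{xy}\big(g(x)-g(y)\big)^2+\sum_yc_{vy}\big(g(v)^2-g(v)g(y)+g(y)^2\big).\end{aligned}$$
Let $g^\circ$ equal $g$ except that $g^\circ(v)=0$. Since $s^2-st+t^2\ge\frac34\max\{s^2,t^2\}$,
$$\mathcal E(g^\circ)\le\tfrac43B(g),\qquad\pi_vg(v)^2\le\tfrac43B(g). \tag{7}$$

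**Step 3 (Second moments).** We claim that each $S_i$ contains a depot $s_i$ with
$$\mathbb E[f_\eta(s_i)^2]\le\tfrac43\,\rho_v(S_i)\,\bar A_v. \tag{8}$$
If $v\in S_i$, take $s_i=v$ and use (7). Otherwise, define $\varphi(x)=\mathbb E[f_\eta^\circ(x)^2]^{1/2}$. The triangle inequality in $L^2$, applied on each edge, gives
$$\mathcal E(\varphi)\le\mathbb E[\mathcal E(f^\circ_\eta)]\le\tfrac43\bar A_v .$$
Since $\varphi(v)=0$, (1) gives $\min_{s\in S_i}\varphi(s)^2\le R_v(S_i)\mathcal E(\varphi)$. This proves (8).

Next, write $\pi(g)=\sum_x\pi_xg(x)$ and $\tau(x)=\mathbb E_x[T_v]$. We have $\tau(v)=0$ and $(L\tau)(x)=\pi_x$ for $x\ne v$. Thus $\pi(g^\circ)=(g^\circ)^\top L\tau$ and $\mathcal E(\tau)=H_v-1$. By Cauchy–Schwarz and (7),
$$|\pi(g)|\le|\pi(g^\circ)|+\pi_v|g(v)|\le\big(\sqrt{H_v-1}+1\big)\sqrt{\tfrac43B(g)} .$$
It follows that
$$\mathbb E[\pi(f_\eta)^2]\le\tfrac83H_v\bar A_v. \tag{9}$$

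**Step 4 (Removing a UAV from a depot).** Let $N=(N_{i,s})$ be the counts used to construct $\eta$, with total $|N|$. Let $\Phi(N)$ be the mean of $f$ when these points are placed and the other $K-|N|$ points are drawn from $\pi$. Then
$$\bar A_v=\mathbb E[\Phi(N)],\qquad\mathbb E[\pi(f_\eta)\mid N]=\Phi(N),\qquad\mathbb E[f_\eta(s_i)\mid N]=\Phi(N+\mathbf e_{i,s_i}),$$
where $\mathbf e_{i,s}$ is a unit vector.

Let $\Omega_i$ be the event $N_{1,s_1}=\dots=N_{i,s_i}=0$, with $\Omega_0$ the whole space. Using the convention $w_m(m+1)=0$, set
$$Z_i=\mathbf 1_{\Omega_{i-1}}\frac{w_{m_i}(N_{i,s_i}+1)}{w_{m_i}(N_{i,s_i})} .$$
The counts are independent, so shifting the summation index of $N_{i,s_i}$ gives
$$\mathbb E\big[\mathbf 1_{\Omega_{i-1}\setminus\Omega_i}\Phi(N)\big]=\mathbb E\big[Z_i\,\Phi(N+\mathbf e_{i,s_i})\big].$$
Summing over $i$ and adding the contribution of $\Omega_I$, we obtain
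$$\bar A_v=\sum_{i=1}^I\mathbb E[Z_if_\eta(s_i)]+\mathbb E[\mathbf 1_{\Omega_I}\pi(f_\eta)]. \tag{10}$$

The normalizing sum of $w_m$ is at least $5/4$, and $a(i+1)-2a(i)=2-i$. Therefore
$$\sum_{j<m}\frac{w_m(j+1)^2}{w_m(j)}\le\frac45\sum_{i\ge0}2^{2-i}=\frac{32}5,\qquad w_m(0)\le\frac45\,2^{-2^m}.$$
Hence $\mathbb E[Z_i^2]\le\frac{32}5\varepsilon_{i-1}$ and $\mathbb P(\Omega_I)\le\frac45\varepsilon_I$.

Apply Cauchy–Schwarz to each term of (10), use (8) and (9), and divide by $\sqrt{\bar A_v}$. The resulting coefficients are $\sqrt{128/15}<3$ and $\sqrt{32/15}<3/2$, which proves (3). One more application of Cauchy–Schwarz gives (4). ∎

### E. Proof of Proposition IV.2

**(a)** The lower bound is Proposition III.1. For the upper bound, use one layer of depth $m_*$ whose depot set attains $M_{2r-1}$. This requires at most $1+(2r-1)m_*\le2rm_*$ UAVs. Since $2^{-2^{m_*}}H_v\le1/\pi_v$, (4) gives
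$$\bar A_v\le\tfrac{45}4\big(R_v(S)+2/\pi_v\big). \tag{11}$$
Lemma IV.1 then gives $J\le\frac{45}2F_r$.

**(b)** The lower bound follows from $F_{4K}\ge F_K/\Lambda^2$. For the upper bound, let $m_0=\lceil\log\log(4\Lambda)\rceil$, and let $z\ge0$ be the largest integer with $4m_0(2^z-1)\le K/2$.

For $i=1,\dots,z+1$, put $r_i=2^{z+1-i}$ and let $S_i$ attain $M_{2r_i-1}$. Give the first $z$ layers depth $m_0$. Give the last layer, which has one depot, depth $m_*$. This requires at most $1+m_*+4m_0(2^z-1)\le K$ UAVs.

We have $\varepsilon_{i-1}\le(4\Lambda)^{1-i}$ and
$$\sum_v\alpha_v\rho_v(S_i)\le2F_{r_i}\le2\Lambda^{i-1}F_{2^z}.$$
By (3) and Minkowski's inequality,
$$\sqrt J\le3\sqrt{2F_{2^z}}\sum_{i\ge1}2^{1-i}+\tfrac32\sqrt b\le10\sqrt{F_{2^z}} .$$
Maximality of $z$ gives $2^z>K/(16m_0)$. Thus $F_{2^z}\le\Lambda^{\lceil\log(16m_0)\rceil}F_K$.

**(c)** For every positive probability vector $\alpha$, Lemma IV.1 and Proposition III.1 give
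$$\min_{1\le|S|\le8K-1}\sum_v\alpha_vR_v(S)\le2\kappa_{4K}\le64\sum_v\alpha_v\bar A_v .$$
By continuity, the inequality between the outer terms holds on the whole simplex. The minimax theorem then gives a random set $S$ with $\mathbb E[R_v(S)]\le64\bar A_v$ for all $v$. Lemma III.1 gives $1/\pi_v\le2\bar A_v$. Averaging (11) over $S$ bounds the new age by $\frac{45}4\cdot68\,\bar A_v=765\bar A_v$. ∎

### F. Proof of Proposition V.1

**(a)** Place one depot in each cluster. A cluster is a complete graph on $n/k$ cells with conductances at least $(1-\delta)k/n^2$. Hence $\rho_v(S)\le2n/(1-\delta)\le3n$. By symmetry, $H_v=1+\kappa_1\le n^3$. With $m=\lceil1+\log\log n\rceil$, (4) gives $\bar A_v\le45n$.

**(b)** Consider pairs consisting of a cluster and a slot. Let $p_j$ be the expected fraction of pairs in which the cluster holds at most $j$ UAVs at the start of the slot. Let $u_j$ be the expected fraction in which it holds exactly $j$ UAVs and one of them is scheduled. Take limits along a sequence of horizons on which all these fractions converge. Note that $p_{-1}=u_0=0$.

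Since the policy is non-anticipatory, a scheduled UAV leaves its cluster with conditional probability $\delta(1-1/k)$. It enters a given other cluster with conditional probability $\delta/k$. In each cluster, the numbers of occupancy changes $j\to j-1$ and $j-1\to j$ differ by at most one. Thus $(k-1)u_j\le p_{j-1}-p_{j-2}$ for $j\ge1$, and
$$\sum_{i\le j}u_i\le\frac{p_{j-1}}{k-1}\le\frac{2p_{j-1}}k .$$

Fix $j\ge0$. For each cell, take the maximal runs of slots in which its cluster holds at most $j$ UAVs, and cut them after each update of that cell. Apart from the end of the horizon, every resulting block ends with an update or with a UAV entering the cluster. Per cell and slot, the expected total length of the blocks is $p_j$, and their expected number is at most
$$\frac kn\sum_{i\le j}u_i+\frac\delta k\le\frac2n\Big(p_{j-1}+\frac1n\Big).$$
A block of length $\ell$ contributes at least $\ell^2/2$ to the total age. Cauchy–Schwarz and $J\le Cn$ give
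$$p_j^2\le4C\,(p_{j-1}+1/n)\le8C\max\{p_{j-1},1/n\}.$$
By induction, $p_j\le8Cn^{-2^{-(j+1)}}$.

Let $j_0=\lfloor\log\log n-\log\log(16C)\rfloor$, which we may assume is positive. For $0\le i<j_0$, we have $p_{j_0-1-i}\le8C(16C)^{-2^i}\le2^{-2^i}$. These bounds sum to less than one. The mean occupancy therefore satisfies
$$\frac Kk=\sum_{j\ge0}(1-p_j)\ge j_0-1 .$$

**(c)** Discard UAVs that are never scheduled. The others have independent uniform positions in steady state. A given cluster is therefore empty for a fraction of time at least $(1-1/k)^K\ge4^{-K/k}$.

Apply Lemma III.1 with $U$ equal to the complement of the cluster of $v$. The indicator of that cluster has energy at most $\delta/k\le1/(2n^2)$, so (1) allows $\bar c=1/(2n^2)$. This gives the stated bound. ∎

### G. Proof of Proposition V.2

**(a)** Successive service times are i.i.d., with mean $\sigma=l/p$ and variance $\sigma(1-p)/p$. At most $(1/\sigma+o(1))T$ updates are completed by time $T$. Both block counts in Appendix A are therefore divided by $\sigma$, and the lower bounds are multiplied by $\sigma$.

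For the upper bounds, apply (2) whenever the channel becomes free. The sequence of positions is then independent of the service times. Let $Y$ be the number of transmissions between consecutive updates of $v$ in steady state. The single-slot age is $\bar A_v=\mathbb E[Y^2]/(2\mathbb E[Y])+\frac12$. Summing the age over an update cycle shows that the new average age is
$$\sigma-\frac12+\sigma\frac{\mathbb E[Y^2]}{2\mathbb E[Y]}+\frac{1-p}{2p}\le\sigma(\bar A_v+1)\le2\sigma\bar A_v .$$

**(b)** Wider coverage can only lower the age of a depot policy. For the lower bound, let $\mathcal N_v$ be the ball of radius $d_0$ around $v$. Since $\pi(\mathcal N_v)\le(\Delta+1)^{d_0+1}/(2|E|)$, Lemma III.1 gives
$$|E|\le(\Delta+1)^{d_0+1}J. \tag{12}$$

Assume $4K<n$, since otherwise $\kappa_{4K}=0$. Use the notation of Appendix B with $r=4K$ and $\beta=1/2$. Each edge has resistance $2|E|$, so (1) gives
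$$|h_v(x)-1|^2\le2d_0|E|/G_{vv}\qquad\text{for }x\in\mathcal N_v .$$
If $G_{vv}\ge32d_0|E|$, then $h_v\ge3/4$ on $\mathcal N_v$, and hence $\operatorname{Cap}(\mathcal N_v,U_v)\le16/G_{vv}$. The time-average age of $v$ is then at least
$$\tfrac1{32}G_{vv}(1-\omega_v)^2-d_0|E|-o(1).$$
The same bound holds trivially if $G_{vv}<32d_0|E|$. By (6) and Fatou's lemma, $J\ge\kappa_{4K}/128-d_0|E|$. Combining this with (12) and $b\le2|E|$ gives
$$F_{4K}\le\big(128+(128d_0+2)(\Delta+1)^{d_0+1}\big)J .\qquad∎$$
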